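\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\allowdisplaybreaks
\setenumerate[1]{label=(\roman*), ref=(\roman*)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Stabilization using position feedback only]{Lyapunov stabilization of linearly controllable analytic mechanical systems using position feedback only}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A position feedback is a static control law in which the velocities do not appear. Stabilizing controls of this kind are known from potential shaping and, for a special class of systems with one degree of underactuation, from the Helmholtz conditions. We prove that every real analytic, frictionless mechanical system whose linearization at an equilibrium is controllable can be Lyapunov stabilized by an analytic position feedback, for any degree of underactuation. Near the equilibrium the controlled system is analytically conjugate to uncoupled harmonic oscillators with any prescribed Bruno frequency vector, so it is Hamiltonian and completely integrable for a new symplectic form. In the larger class of analytic reversible second order systems we also find all the linearizations that guarantee stabilization by analytic position feedback: the uncontrollable part must be trivial or a single harmonic oscillator. The results are applied to the multiple inverted pendulum on a cart and to the ball and beam.

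\vspace{3mm}

\textbf{Keywords:} position feedback, controlled Lagrangians, Helmholtz conditions, reversible systems, small divisors

\vspace{3mm}

\textbf{2020 Mathematics Subject Classification:} 70Q05, 93D15, 70K45, 37J40
\end{abstract}

\maketitle

\section{Introduction}

Suppose that an underactuated mechanical system has an unstable equilibrium, and that the controller knows only the present configuration. It has no velocity measurements, no memory and no clock. Can it make the equilibrium stable?

Farr\'e Puiggal\'i and Bloch \cite{FB} found that for the inverted pendulum on a cart it can. They imposed the Helmholtz conditions on the controlled equations of a class of systems, and in the resulting control the velocities cancelled out. In this paper we show that, for analytic mechanical systems, controllability of the linearization is all that is needed.

We begin by fixing the class of systems and recalling what energy shaping provides. Next we explain which of the Helmholtz conditions we keep. We then describe the results and their relation to normal form theory.

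\subsection{Energy shaping techniques: position feedback}

By a mechanical system we mean a system of controlled Euler-Lagrange equations
\begin{equation}\label{EL}
\frac{d}{dt}\frac{\partial L}{\partial \dot q^i}-\frac{\partial L}{\partial q^i}=\sum_{a=1}^m \theta^a_i(q)\,u_a\, ,\qquad L=\frac12 g_q(\dot q,\dot q)-V(q)\, ,
\end{equation}
where $g$ is a Riemannian metric and the one-forms $\theta^a$ give the control directions. Everything in this paper is local, near a critical point $q=0\in\R^n$ of $V$, and analytic means real analytic. In explicit form (\ref{EL}) is a controlled system of second order differential equations (SODE)
\begin{equation}\label{SODE}
\ddot q=f(q,\dot q)+G(q,\dot q)u\, ,\qquad f(0,0)=0\, ,
\end{equation}
in which $f$ and $G$ are invariant under $\dot q\mapsto-\dot q$. Any system (\ref{SODE}) with this invariance will be called \textbf{reversible}. Its linearization has the form
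\begin{equation}\label{lin}
\ddot q=Aq+Bu\, .
\end{equation}
Let $\mathcal C\subset\R^n$ be the span of the columns of $B,AB,\ldots,A^{n-1}B$, and let $A_u$ be the map induced by $A$ on $\R^n/\mathcal C$. By Kalman's criterion (\ref{lin}) is controllable exactly when $\mathcal C=\R^n$. In general its uncontrollable part is $\ddot q_u=A_uq_u$.

A \textbf{position feedback} is a control $u=u(q)$ with $u(0)=0$. It preserves reversibility. If a nonconstant solution of the closed loop tends to the equilibrium, then the reversed solution shows that the equilibrium is unstable. Asymptotic stability is therefore impossible, and stability will always mean Lyapunov stability.

The classical source of stabilizing position feedbacks is potential shaping \cite{TA,vdS}, which requires $V$ to have a minimum already in the unactuated directions. The method of controlled Lagrangians \cite{BLM,BCLM} removes this requirement by shaping the kinetic energy as well. General stabilizability criteria are available for one degree of underactuation \cite{Chang,Gh} and, for $n\geq4$, for two \cite{NCL}. An approach through the inverse problem of the calculus of variations is given in \cite{FM}. These controls depend in general on the velocities, even before dissipation is added. The position feedbacks of \cite[Section 3]{FB} do shape the kinetic energy. They require one degree of underactuation, invariance of the metric under translations of the actuated coordinates, and a constant actuated block of the metric.

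\subsection{The Helmholtz conditions and Hamiltonian closed loops}\label{sec:helm}

In the geometric form due to Crampin \cite{Crampin}, the Helmholtz conditions say that a SODE with vector field $\Gamma$ is locally variational if and only if there is a two-form $\Omega$ on the velocity phase space satisfying

\smallskip
\textit{Condition H1}: $\Omega$ is symplectic,

\textit{Condition H2}: $\mathcal L_\Gamma\Omega=0$,

\textit{Condition H3}: $\Omega$ vanishes on the fibers $q=\mathrm{const}$.
\smallskip

A position feedback does not change the Christoffel symbols in (\ref{EL}). If the closed loop is to be variational with a Lagrangian of mechanical type, the new metric must therefore be parallel for the old one. This leaves very little freedom, as Section \ref{ex:ball} illustrates. However, H1 and H2 already provide a conserved energy, and for stability we only need it to be positive-definite. We will keep H1 and H2 and give up H3.

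\subsection{The relationship between position feedback and normal forms}

If (\ref{lin}) is controllable then a linear position feedback places the eigenvalues at any values $\pm\ii\omega_1,\ldots,\pm\ii\omega_n$. This does not decide the stability of the nonlinear system, since the new forces need not be conservative. For $n=2$ reversible KAM theory gives sufficient conditions for stability \cite{Matveev}, but for larger $n$ it does not in general produce invariant hypersurfaces. Our strategy is to use the higher order terms of $u(q)$ to cancel the whole nonlinear normal form.

A vector $\omega\in(0,\infty)^n$ with rationally independent entries is a \textbf{Bruno vector} if
\begin{equation}\label{bruno}
\sum_{l\geq0}2^{-l}\log\Delta(2^l)<\infty\, ,\qquad \Delta(K)=\max\Big\{1,\ \max_{k\in\mathbb Z^n,\ 0<|k|_1\leq K}|k\cdot\omega|^{-1}\Big\}\, .
\end{equation}
Diophantine vectors, and hence almost all vectors, have this property. We prove the following for analytic reversible systems (\ref{SODE}).
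\begin{itemize}
\item If (\ref{lin}) is controllable and $\omega$ is a Bruno vector, then some analytic position feedback makes the closed loop analytically conjugate, near the equilibrium, to harmonic oscillators with frequencies $\omega_j$. In particular H1 and H2 hold with a positive-definite energy (Theorem \ref{main}).
\item A pair $(A,B)$ has the property that all analytic reversible systems with linearization (\ref{lin}) can be stabilized by analytic position feedback if and only if the uncontrollable part is trivial or is one harmonic oscillator (Theorem \ref{sharp}).
\end{itemize}

Adding a correction to a vector field so that it becomes conjugate to a linear flow is a classical idea, see the modifying terms of Moser \cite{Moser} and the correction of \'Ecalle and Vallet \cite{EV}. Treschev \cite{Tre26} uses a related idea to construct integrable perturbations. In control theory, Kazantzis and Kravaris \cite{KK} conjugate a closed loop to a linear system using feedback of the full state and nonresonant poles in the Poincar\'e domain. In these works the correction is not restricted to be a function of the positions.

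Closer to our problem is Treschev's proposal to cancel a normal form by choosing a function on configuration space, namely the shape of a billiard table \cite{Tre13,Tre17}. He obtained formal solutions. Wang and Zhang \cite{WZ} proved Gevrey estimates for the planar series by a Newton scheme, and identified the inversion of an averaging operator as the obstacle to convergence in that scheme. The same kind of operator appears here. Our main technical step, Proposition \ref{key}, inverts it with no loss of domain, using reversibility and a norm defined by integration over a sphere. The iteration around it is the degree doubling method of Bruno \cite{Bruno}, see also \cite{Bernard}.

In Section \ref{sec:general} we prove a linearization theorem for reversible vector fields, leaving the estimates for one step of the iteration to Appendix \ref{appendix}. In Section \ref{sec:control} we derive the two results above, and Section \ref{sec:examples} contains the examples.

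\section{Reversible vector fields with corrections depending on the positions}\label{sec:general}

We use coordinates $\zeta=(x,y)\in\R^n\times\R^n$ and the involution $R(x,y)=(x,-y)$. The expressions even in $y$ and odd in $y$ refer to $R$. A vector field $W=(W^x,W^y)$ is reversible if $W^x$ is odd in $y$ and $W^y$ is even in $y$. We write $\Phi^*W=(D\Phi)^{-1}W\circ\Phi$ and
$$
I_j=x_j^2+y_j^2\, ,\qquad J_j=y_j\partial_{x_j}-x_j\partial_{y_j}\, ,\qquad \Lambda=\sum_{j=1}^n\omega_jJ_j\, .
$$
The matrix of the linear vector field $\Lambda$ is also denoted by $\Lambda$. All objects are germs at the origin, and there is no summation convention.

\begin{thm}\label{general}
Let $\omega$ be a Bruno vector and let $X,Z_1,\ldots,Z_n$ be analytic reversible vector fields vanishing at the origin. Assume that the linear part of $X$ is $\Lambda$ and that the matrix
\begin{equation}\label{M}
M_{jk}(t)=t_j\frac{\partial Z_k^{x_j}}{\partial y_j}(0)-(1-t_j)\frac{\partial Z_k^{y_j}}{\partial x_j}(0)
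\end{equation}
is regular for every $t\in[0,\frac12]^n$. Then there are analytic functions $\mu_k(x)=O(|x|^2)$ and an analytic diffeomorphism $\Phi$, tangent to the identity and commuting with $R$, such that
$$
\Phi^*\Big(X+\sum_{k=1}^n\mu_k(x)Z_k\Big)=\Lambda\, .
$$
\end{thm}

The linear parts $L_k$ of the $Z_k$ will remain fixed throughout the proof. In this section and in Appendix \ref{appendix}, $C$ denotes positive constants that depend only on $n$ and $L_1,\ldots,L_n$.

\subsection{Averages and norms}

The vector fields $J_j$ generate an orthogonal action of the $n$-torus. We denote by $\av{\cdot}$ the average of a function or a vector field under this action. The invariant vector fields are the combinations of the $J_j$ and the $x_j\partial_{x_j}+y_j\partial_{y_j}$ whose coefficients are power series in $I=(I_1,\ldots,I_n)$. Since $R$ normalizes the action, the average of a reversible vector field $W$ is reversible. Hence
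\begin{equation}\label{nu}
\av{W}=\sum_{j=1}^n\nu_j(W)J_j\, ,\qquad \nu_j(W)=I_j^{-1}\av{y_jW^{x_j}-x_jW^{y_j}}\, ,
\end{equation}
where the second formula follows by taking the scalar product with $J_j$. Each $\nu_j(W)$ is a power series in $I$, and we put $\nu=(\nu_1,\ldots,\nu_n)$. Degrees are always counted in $\zeta$, so $\nu$ lowers the degree by one.

The average of a monomial vanishes unless all of its $2n$ exponents are even, in which case it is a positive multiple of a monomial in $I$. For a multi-index $\beta$, Wallis' recursion gives
$$
\av{x^{2\beta}y_j^2}=t_jI_j\av{x^{2\beta}}\, ,\qquad \av{x^{2\beta}x_j^2}=(1-t_j)I_j\av{x^{2\beta}}\, ,\qquad t_j=t_j(\beta)=\frac1{2\beta_j+2}\, ,
$$
and therefore
\begin{equation}\label{model}
\nu_j(x^{2\beta}L_k)=M_{jk}(t(\beta))\av{x^{2\beta}}\, .
\end{equation}

If $\varphi$ is a power series, or a vector or matrix of power series, let $\hat\varphi$ be obtained by replacing each scalar coefficient by its absolute value. These majorants are only evaluated at points $\zeta\geq0$, that is, with nonnegative coordinates. We use the norms
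$$
\|\varphi\|_r=\sup_{\zeta\geq0,\ |\zeta|\leq r}|\hat\varphi(\zeta)|\, ,\qquad \|\varphi\|_{r,3}=\sum_{|\alpha|\leq3}\|\partial^\alpha\varphi\|_r\, ,\qquad |\varphi|_r=\sum_j\int_{S_r}\hat\varphi_j\, .
$$
Here $|\cdot|$ is the Euclidean norm and $\int_{S_r}$ is the mean value over $S_r=\{\zeta\geq0:|\zeta|=r\}$. For a function that is even in each variable this is the mean value over the whole sphere, and so it is not changed by $\av{\cdot}$.

\subsection{The averaged equation}

An analytic map $\xi(x,y)$ with values in $\R^n$ will be called a \textbf{position map} if it is even in $y$ and $\xi(x,0)=x$. Thus every monomial of $\xi-x$ has degree at least two in $y$. Position maps describe the measured variables after a change of coordinates.

Let $\xi$ be a position map and let $Z=(Z_1,\ldots,Z_n)$ be any analytic reversible vector fields with $Z_k=L_k+O(|\zeta|^2)$. We set
$$
\eta_r(\xi,Z)=\|\xi-x\|_{r,3}+\sum_{k}\|Z_k-L_k\|_{r,3}\, .
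$$
For $N\geq1$ let $\Pi_N$ be the projection onto the terms with degree in $[N,2N)$, and let $\mathcal P_N$ be the space of polynomials
$$
p(x)=\sum_{N\leq2|\beta|<2N}c_\beta x^{2\beta}\, ,\qquad c_\beta\in\R^n\, .
$$
The effect of a correction on the average is given by the operator
$$
T:\mathcal P_N\longrightarrow\av{\mathcal P_N}\, ,\qquad Tp=\Pi_N\,\nu\Big(\sum_k(p_k\circ\xi)Z_k\Big)\, .
$$

\begin{prop}\label{key}
Under the assumption on (\ref{M}), $T$ is bijective. Moreover there are $\eta_0\in(0,1]$ and $C_0$, depending only on $n$ and the $L_k$, such that if $r\in[\frac12,1]$ and $\eta_r(\xi,Z)\leq\eta_0$ then
$$
|p|_r\leq C_0|Tp|_r\qquad\mbox{for all } N\geq1 \mbox{ and } p\in\mathcal P_N\, .
$$
\end{prop}

\begin{proof}
\underline{The model operator}. Let $T_0$ be the operator corresponding to $\xi=x$ and $Z_k=L_k$. By (\ref{model}) it sends $c_\beta x^{2\beta}$ to $M(t(\beta))c_\beta\av{x^{2\beta}}$. The matrices $M(t)^{-1}$ are bounded on $[0,\frac12]^n$, and different polynomials $\av{x^{2\beta}}$ have no monomials in common. Hence $T_0$ is bijective and $|p|_r\leq C|T_0p|_r$. Since $T-T_0$ strictly raises degrees, $T$ is also bijective.

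Put $\eta=\eta_r(\xi,Z)$. It remains to show that for small $\eta$, and for all $k$ and $\beta$,
\begin{equation}\label{goal}
|\nu(\xi^{2\beta}Z_k-x^{2\beta}L_k)|_r\leq C\eta\int_{S_r}x^{2\beta}\, .
\end{equation}
Indeed this gives $|(T-T_0)p|_r\leq C\eta|p|_r$, which can be absorbed if $\eta_0$ is small.

\smallskip
\underline{Division by $I_j$}. Let $v$ be one of the $2n$ variables. For a series $F$ with nonnegative coefficients, let $o_vF$ be the sum of the terms with an odd power of $v$, divided by $v$. The operation $o_v$ is additive, is monotone in the coefficients, and commutes with multiplication by $x^{2\beta}$. At points $\zeta\geq0$ we have
\begin{equation}\label{leib}
o_vF\leq\partial_vF\, ,\qquad o_v(F_1F_2)\leq(o_vF_1)F_2+F_1\,o_vF_2\, .
\end{equation}
We claim that every reversible $W$ satisfies
\begin{equation}\label{div}
|\nu(W)|_r\leq\sum_j\int_{S_r}\big(o_{y_j}\hat W^{x_j}+o_{x_j}\hat W^{y_j}\big)\, .
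\end{equation}
It is enough to consider monomial vector fields. If $W=\zeta^\alpha\partial_{y_j}$ then only $\nu_j(W)$ can be nonzero, and only when all the exponents of $x_j\zeta^\alpha$ are even. In that case, since $x_j^2\leq I_j$,
$$
|\nu(W)|_r=\int_{S_r}I_j^{-1}x_j\zeta^\alpha\leq\int_{S_r}\zeta^\alpha/x_j=\int_{S_r}o_{x_j}\zeta^\alpha\, .
$$
The case $W=\zeta^\alpha\partial_{x_j}$ is the same, with $y_j$ in place of $x_j$.

\smallskip
\underline{A moment inequality}. Define
$$
P(\tau)=\prod_{l=1}^n(x_l^2+\tau|y|^2)^{\beta_l}\, ,\qquad \tau\geq0\, ,
$$
and let $P'$ be its derivative with respect to $\tau$. If $s$ is a standard Gaussian variable, $b\geq0$ is an integer and $c\geq0$, then
$$
\frac{\mathbb E(s^2+c)^b}{\mathbb E s^{2b}}=\sum_{i=0}^b\frac{c^i}{i!}\prod_{l=0}^{i-1}\frac{b-l}{2(b-l)-1}\leq e^c\, .
$$
The polynomials $P(\tau)$ and $x^{2\beta}$ are homogeneous in $\zeta$ of the same degree, so the ratio of their means over $S_r$ equals the ratio of their Gaussian means. Integrating first in $x$, we see that this ratio is at most $\mathbb E e^{n\tau|y|^2}=(1-2n\tau)^{-n/2}$ for $\tau<\frac1{2n}$. Since $P$ is nonnegative and convex in $\tau$, we have $P'(\tau)\leq8nP(\frac1{4n})$ for $\tau\leq\frac1{8n}$. Therefore
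\begin{equation}\label{moment}
\int_{S_r}P'(\tau)\leq 8n\,2^{n/2}\int_{S_r}x^{2\beta}\qquad\mbox{for }0\leq\tau\leq\frac1{8n}\, ,
\end{equation}
with a constant that does not depend on $\beta$.

\smallskip
\underline{The perturbation}. Write $\xi_l^2=x_l^2+\sigma_l$. Then $\|\sigma_l\|_{r,3}\leq C\eta$, and every monomial of $\sigma_l$ has degree at least two in $y$. By Taylor's formula in $y$ there is $\tau=C\eta$ such that on $S_r$
\begin{equation}\label{sigma}
\hat\sigma_l\leq\tau|y|^2\, ,\qquad \partial_{x_j}\hat\sigma_l\leq\tau|y|^2\, ,\qquad \partial_{y_j}\hat\sigma_l\leq\tau|y|\, .
\end{equation}
We take $\eta_0$ so small that $\tau\leq\frac1{8n}$. Also $\hat Z_k$ and its first derivatives are bounded by $C$ on $S_r$, and $\hat Z_k^{x_j}\leq C|y|$ because $Z_k^x$ is odd in $y$.

The vector field in (\ref{goal}) is majorized, coefficient by coefficient, by
$$
F\hat Z_k+x^{2\beta}\,\widehat{Z_k-L_k}\, ,\qquad\mbox{where}\quad F=\prod_l(x_l^2+\hat\sigma_l)^{\beta_l}-x^{2\beta}\, .
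$$
By (\ref{leib}) the second summand contributes at most $C\eta\int_{S_r}x^{2\beta}$ to (\ref{div}). For the first one, notice that on $S_r$ we have $F\leq P(\tau)-P(0)\leq\tau P'(\tau)$. Since $o_v(x_l^2)=0$ for every $v$, repeated use of (\ref{leib}) gives
$$
o_vF\leq\sum_{l:\,\beta_l>0}\beta_l\,(\partial_v\hat\sigma_l)\,(x_l^2+\tau|y|^2)^{\beta_l-1}\prod_{i\neq l}(x_i^2+\tau|y|^2)^{\beta_i}\, .
$$
From (\ref{sigma}) we then get $o_{x_j}F\leq\tau P'(\tau)$ and $|y|\,o_{y_j}F\leq\tau P'(\tau)$. Consequently
$$
o_{y_j}(F\hat Z_k^{x_j})+o_{x_j}(F\hat Z_k^{y_j})\leq C\big(|y|\,o_{y_j}F+o_{x_j}F+F\big)\leq C\tau P'(\tau)\, .
$$
Now (\ref{div}) and (\ref{moment}) imply (\ref{goal}).
\end{proof}

\subsection{The iteration}\label{sec:step}

A \textbf{problem of level $N$} is a triple $(E,Z,\xi)$, where $Z$ and $\xi$ are as above and $E=O(|\zeta|^{N+1})$ is an analytic reversible vector field. A solution is a pair $(\mu,\Phi)$ with the properties listed in Theorem \ref{general} and such that
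$$
\Phi^*\Big(\Lambda+E+\sum_k(\mu_k\circ\xi)Z_k\Big)=\Lambda\, .
$$
We have to solve the problem $(X-\Lambda,Z,x)$, which has level $1$. The following step doubles the level.

First let $p\in\mathcal P_N$ be the solution of $Tp=-\Pi_N\nu(E)$. Put
$$
E'=E+\sum_k(p_k\circ\xi)Z_k\, ,
$$
and let $E''$ be the Taylor polynomial of $E'$ of degree $2N$. Both vector fields are reversible and $O(|\zeta|^{N+1})$, and $\av{E''}=0$ by the choice of $p$.

Next solve
\begin{equation}\label{cohom}
D\psi(\zeta)\,\Lambda\zeta-\Lambda\psi(\zeta)=E''(\zeta)\, ,\qquad \av{\psi}=0\, .
\end{equation}
In the complex coordinates $(x_j\pm\ii y_j)/\sqrt2$ the operator on the left is diagonal on monomial vector fields. In degrees up to $2N$ its eigenvalues are $\ii\,k\cdot\omega$ with $k\in\mathbb Z^n$ and $|k|_1\leq2N+1$, and $k=0$ exactly for the invariant monomials. Thus (\ref{cohom}) has a unique solution, which is a polynomial with terms of degrees $N+1,\ldots,2N$. By uniqueness $\psi$ is real and, since $\Lambda$ and $E''$ are reversible, $\psi\circ R=R\psi$.

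Finally put $\Psi=\id+\psi$. It commutes with $R$, so $\Psi(x,0)=(\gamma(x),0)$ for a diffeomorphism $\gamma$ tangent to the identity. Define
\begin{equation}\label{new}
E^+=\Psi^*(\Lambda+E')-\Lambda\, ,\qquad Z_k^+=\Psi^*Z_k\, ,\qquad \xi^+=\gamma^{-1}\circ\xi\circ\Psi\, .
\end{equation}
Then $\xi^+$ is a position map, and the $Z_k^+$ are reversible with linear parts $L_k$. From (\ref{cohom}) we get
\begin{equation}\label{Eplus}
E^+=(\mathrm{Id}+D\psi)^{-1}(E'\circ\Psi-E'')=O(|\zeta|^{2N+1})\, .
\end{equation}
Hence $(E^+,Z^+,\xi^+)$ is a problem of level $2N$. If it has a solution $(\mu^+,\Phi^+)$, then $(p+\mu^+\circ\gamma^{-1},\Psi\circ\Phi^+)$ solves $(E,Z,\xi)$.

The factor $\gamma^{-1}$ in (\ref{new}) is allowed because a correction may be any function of the positions. It is what makes Proposition \ref{key} applicable at every step. The next proposition is proved in Appendix \ref{appendix}. We use the notation
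$$
\vartheta_N=\big(N^{6n+7}\Delta(4N)\big)^{-1/N}\leq1\, .
$$

\begin{prop}\label{step}
If $\eta_0$ is small enough and $N_0$ is large enough, depending only on $n$ and the $L_k$, then the following holds. Let $N\geq N_0$, $r\leq1$ and $r_+:=\vartheta_Nr-3/N\geq\frac12$. If a problem of level $N$ satisfies
\begin{equation}\label{ind}
\|E\|_r\leq1\, ,\qquad \eta_r(\xi,Z)\leq\eta_0-1/N\, ,
\end{equation}
then $(E^+,Z^+,\xi^+)$ satisfies (\ref{ind}) with $(2N,r_+)$ in place of $(N,r)$, and
$$
\|\Psi\|_{r_+}\leq r\, ,\qquad \|p\|_{1/2}\leq N^{-6}\, ,\qquad \|\gamma^{-1}-\id\|_{1/2}\leq N^{-6}\, .
$$
\end{prop}

\begin{proof}[Proof of Theorem \ref{general}]
We have $1-\vartheta_N\leq\log(1/\vartheta_N)$. By (\ref{bruno}) there is therefore a power of two $N_1>\max\{N_0,1/\eta_0\}$ such that
\begin{equation}\label{loss}
\sum_{N=N_1,2N_1,4N_1,\ldots}\Big(1-\vartheta_N+\frac3N\Big)\leq\frac12\, .
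\end{equation}
In particular the sum of $N^{-6}$ over the same values is at most $\frac14$. Finitely many steps reduce the theorem to a problem $(E,Z,\xi)$ of level $N_1$. Solvability is not affected by the dilation that replaces each of the maps $\varphi=E,Z_k,\xi$ by $\lambda^{-1}\varphi(\lambda\zeta)$. This dilation preserves the linear parts, and the norms of the nonlinear parts tend to zero with $\lambda$. So we may assume that (\ref{ind}) holds with $N=N_1$ and $r=1$.

By (\ref{loss}) the successive radii stay in $[\frac12,1]$, and Proposition \ref{step} can be applied indefinitely. Let $p^{(i)},\Psi_i,\gamma_i$, $i\geq1$, be the objects that it produces. Put $h_0=\id$ and
$$
\Phi_i=\Psi_1\circ\cdots\circ\Psi_i\, ,\qquad h_i=\gamma_i^{-1}\circ h_{i-1}\, ,\qquad \mu^{(i)}=\sum_{l=1}^ip^{(l)}\circ h_{l-1}\, .
$$
By induction, the problem obtained after $i$ steps is $(E^{(i)},\Phi_i^*Z,h_i\circ\xi\circ\Phi_i)$, where
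\begin{equation}\label{finite}
\Lambda+E^{(i)}=\Phi_i^*\Big(\Lambda+E+\sum_k(\mu^{(i)}_k\circ\xi)Z_k\Big)\, .
\end{equation}
Proposition \ref{step} and the composition rule (N2) of Appendix \ref{appendix} give
$$
\|\Phi_i\|_{1/2}\leq1\, ,\qquad \|h_i\|_{1/4}\leq\tfrac12\, ,\qquad \|\mu^{(i)}\|_{1/4}\leq\tfrac14\, .
$$
Every Taylor coefficient of $\Phi_i$ and of $\mu^{(i)}$ is eventually independent of $i$. The limit series $\Phi$ and $\mu$ satisfy the same bounds, and so they converge. The order of $E^{(i)}$ tends to infinity, so (\ref{finite}) shows that $(\mu,\Phi)$ is a solution.
\end{proof}

\section{Arbitrary dimension and arbitrary degree of underactuation}\label{sec:control}

We now return to the control problem. We will use the pole placement theorem \cite{Wonham}: if a pair $(A,B)$ is controllable, then every real monic polynomial of the appropriate degree is the characteristic polynomial of $A+BF$ for some real matrix $F$.

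\begin{thm}\label{main}
Assume that (\ref{SODE}) is analytic and reversible and that (\ref{lin}) is controllable. Then for every Bruno vector $\omega$ there are an analytic position feedback $u(q)$ and analytic coordinates $(x,y)$ on the phase space, centered at $(q,\dot q)=(0,0)$, in which the closed loop is
\begin{equation}\label{osc}
\dot x_j=\omega_jy_j\, ,\qquad \dot y_j=-\omega_jx_j\, ,\qquad j=1,\ldots,n\, .
\end{equation}
The functions $x_j$ are even in $\dot q$ and the functions $y_j$ are odd in $\dot q$. In particular, near the equilibrium, the closed loop satisfies H1 and H2 with $\Omega=\sum_j dx_j\wedge dy_j$, it is completely integrable, and it conserves the positive-definite energy $H=\frac12\sum_j\omega_j(x_j^2+y_j^2)$. The equilibrium is therefore Lyapunov stable.
\end{thm}

\begin{proof}
Choose $F$ such that $A+BF$ has the eigenvalues $-\omega_j^2$, which are distinct. After a linear change of $q$ we may assume that $A+BF=-\mathrm{diag}(\omega_1^2,\ldots,\omega_n^2)$. The pairs $(A,B)$ and $(A+BF,B)$ define the same space $\mathcal C$. If the $j$-th row of $B$ were zero we would have $\mathcal C\subset\{q^j=0\}$. So no row vanishes, and there is $e\in\R^m$ such that all the entries of $b=Be$ are nonzero.

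Take initially $x_j=q^j$ and $y_j=\dot q^j/\omega_j$. Let $X$ be the vector field of (\ref{SODE}) with $u=Fq$, and put
\begin{equation}\label{Z}
Y=\sum_j\omega_j^{-1}(Ge)_j\,\partial_{y_j}\, ,\qquad Z_k=x_kY\, .
\end{equation}
These vector fields are reversible and the linear part of $X$ is $\Lambda$. The matrix (\ref{M}) is diagonal with entries $-(1-t_j)b_j/\omega_j\neq0$, so Theorem \ref{general} applies. Now $X+\sum_k\mu_kZ_k$ is the closed loop for the position feedback
\begin{equation}\label{control}
u(q)=Fq+e\sum_{k=1}^n\mu_k(q)\,q^k\, ,
\end{equation}
and the components of $\Phi^{-1}$ are the required coordinates. The functions $I_j$ are independent first integrals in involution.
\end{proof}

\begin{remark}
The coefficients of (\ref{control}) are determined by the finite linear systems of Section \ref{sec:step}. If $u$ is replaced by its Taylor polynomial of degree $k\geq1$, then $\dot H=O(|(q,\dot q)|^{k+2})$. Solutions that start at a small distance $\varrho$ from the equilibrium then stay at distance $O(\varrho)$ for times of order $\varrho^{-k}$.
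\end{remark}

For stability it is enough to obtain (\ref{osc}) after a reparametrization of time. The reparametrization acts as one extra control, and this leads to the following criterion.

\begin{thm}\label{sharp}
For a pair of real matrices $(A,B)$ the following are equivalent:
\begin{enumerate}
\item Every analytic reversible system (\ref{SODE}) with linearization (\ref{lin}) can be made Lyapunov stable at the origin by an analytic position feedback.
\item Either $\mathcal C=\R^n$, or $\dim\mathcal C=n-1$ and the scalar $A_u$ is negative.
\end{enumerate}
\end{thm}

For the necessity we need unstable systems with two prescribed frequencies. They come from the classical fact that a holomorphic germ tangent to the identity cannot have bounded iterates unless it is the identity.

\begin{prop}\label{unstable}
For all $\omega_1,\omega_2>0$ there is an analytic reversible SODE on $\R^2$, without controls, whose linearization is $\ddot q^j=-\omega_j^2q^j$ and whose equilibrium is not Lyapunov stable.
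\end{prop}

\begin{proof}
Choose $\varrho_l\in(0,1)$ tending to zero, and positive integers $a_1<a_2<\cdots$ and $b_l$, such that $a_l\omega_2=b_l(\omega_1+\varrho_l^2)$. For complex variables $|z|,|w|<1$ and constants $c_k\in\{0,1\}$ consider the real analytic system
\begin{equation}\label{counter}
\dot z=\ii(\omega_1+|z|^2)z\, ,\qquad \dot w=\ii\omega_2w+\ii\sum_{k\geq1}c_k\,\bar z^{\,b_k}w^{a_k+1}\, .
\end{equation}
It is reversed by $(z,w)\mapsto(\bar z,\bar w)$. Put $q=(\mathrm{Re}\,z,\mathrm{Re}\,w)$. Then $\dot q$ is odd under this involution and has linear part $-(\omega_1\mathrm{Im}\,z,\omega_2\mathrm{Im}\,w)$, while $\ddot q$ is even. So $(q,\dot q)$ are coordinates in which (\ref{counter}) is a reversible SODE with the required linearization.

Along the solution $z=\varrho_le^{\ii(\omega_1+\varrho_l^2)t}$ the equation for $w$ is holomorphic in $w$ and has period $T_l=2\pi b_l/\omega_2$. Its time $T_l$ map is a holomorphic germ $\phi_l(w)=w+O(w^2)$. In the equation for $\tilde w=e^{-\ii\omega_2t}w$ the term with $k=l$ is $\ii c_l\varrho_l^{b_l}\tilde w^{a_l+1}$, which does not depend on time. Hence the coefficient of $w^{a_l+1}$ in $\phi_l$ is $\ii c_l\varrho_l^{b_l}T_l$ plus a number determined by $c_1,\ldots,c_{l-1}$. We choose the $c_l$ recursively so that this coefficient is nonzero.

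For each $l$ we then have $\phi_l(w)=w+\kappa w^d+O(w^{d+1})$ for some $\kappa\neq0$ and $d\geq2$, and the $j$-th iterate is $w+j\kappa w^d+O(w^{d+1})$. If the origin were stable, then for large $l$ all the iterates would be holomorphic and uniformly bounded on a fixed disc. This contradicts Cauchy's estimates.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Assume (ii). By Theorem \ref{main} we only need to consider the case $\dim\mathcal C=n-1$ and $A_u=-\omega_n^2$ with $\omega_n>0$. For almost all positive $\omega_1,\ldots,\omega_{n-1}$ the vector $\omega$ is Diophantine. Fix such a choice and take $F$ such that the restriction of $A+BF$ to $\mathcal C$ has the eigenvalues $-\omega_1^2,\ldots,-\omega_{n-1}^2$. The remaining eigenvalue is $-\omega_n^2$, and after diagonalizing we have $\mathcal C=\{q^n=0\}$. As in the proof of Theorem \ref{main} we can choose $e$ with $b_j\neq0$ for $j<n$.

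Define $X$, $Y$ and $Z_1,\ldots,Z_{n-1}$ as in that proof, but now take $Z_n=X$. The last column of (\ref{M}) is $\omega$, so $M(t)$ is triangular with nonzero diagonal. By Theorem \ref{general} the vector field
$$
X+\sum_{k=1}^n\mu_kZ_k=(1+\mu_n)\Big(X+\frac{\sum_{k<n}\mu_kx_k}{1+\mu_n}\,Y\Big)
$$
is conjugate to $\Lambda$, and so it has a positive-definite first integral. The last factor has the same first integrals, and it is the closed loop for the position feedback
$$
u(q)=Fq+\frac{e}{1+\mu_n(q)}\sum_{k<n}\mu_k(q)\,q^k\, .
$$
This proves (i).

Now assume (i). The quotient $\ddot q_u=A_uq_u$ of the linear system (\ref{lin}) is not affected by the control, so it must be stable. Thus $A_u$ is diagonalizable with negative eigenvalues. If $\dim\mathcal C\leq n-2$, then in suitable linear coordinates two of the equations (\ref{lin}) are $\ddot q^j=-\omega_j^2q^j$, $j=1,2$. Replace these two equations by the system of Proposition \ref{unstable}. The result is an analytic reversible system with linearization (\ref{lin}) that no feedback can stabilize, which contradicts (i).
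\end{proof}

\begin{remark}
The implication from (ii) to (i) applies to all analytic mechanical systems (\ref{EL}). The converse is a statement about the class of reversible systems, and we do not claim that (\ref{counter}) is mechanical. A mechanical system for which the Hessian of $V$ is positive-definite is stable with any number of uncontrollable modes.
\end{remark}

\section{Examples}\label{sec:examples}

The first example has one actuator and an arbitrarily high degree of underactuation. In the second one, no position feedback yields a controlled Lagrangian of mechanical type with definite energy.

\subsection{Multiple inverted pendulum on a cart}

A cart of mass $m_0$ moves on a horizontal line under a force $u$. It carries a planar chain of $d\geq1$ massless rods of lengths $l_1,\ldots,l_d$, with unactuated joints and point masses $m_1,\ldots,m_d$ at their ends. Near the upright position we use as coordinates the horizontal positions $s_0,\ldots,s_d$ of the cart and the masses. The height of the $i$-th mass is $\sum_{j\leq i}(l_j^2-(s_j-s_{j-1})^2)^{1/2}$. The Lagrangian is therefore analytic, with quadratic part
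$$
\frac12\sum_{i=0}^dm_i\dot s_i^2+\frac12\sum_{i=1}^d\frac{g_0(m_i+\cdots+m_d)}{l_i}(s_i-s_{i-1})^2\, ,
$$
where $g_0$ is the acceleration of gravity. The matrix $A$ is tridiagonal with nonzero entries next to the diagonal, and $B=(1/m_0,0,\ldots,0)^T$. Hence $(B,AB,\ldots,A^dB)$ is triangular and regular.

By Theorem \ref{main}, for any number of links and all positive masses and lengths, there is an analytic force $u(s_0,\ldots,s_d)$ that makes the upright equilibrium Lyapunov stable in the full phase space, including the position of the cart. The case $d=1$ is the system studied in \cite[Section 4]{FB}.

\subsection{Ball and beam}\label{ex:ball}

A point mass slides along a beam, and a torque $u$ acts at the pivot. Let $s$ be the position of the mass and $\phi$ the angle of the beam. In suitable units
$$
L=\frac12\dot s^2+\frac12(1+s^2)\dot\phi^2-s\sin\phi\, .
$$

Suppose that for some position feedback the closed loop is equivalent to the Euler-Lagrange equations of $\frac12\tilde g(\dot q,\dot q)-\tilde V(q)$. As noted in Section \ref{sec:helm}, $\tilde g$ is parallel for $g$. The Gaussian curvature of $g$ is $-(1+s^2)^{-2}\neq0$, so there are no parallel line fields and $\tilde g=cg$ for a constant $c$. The unactuated equation then gives $\partial\tilde V/\partial s=c\sin\phi$. Thus $\tilde V$ is constant along $\phi=0$, and the new energy is not definite.

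On the other hand, if we write $u=s\cos\phi+(1+s^2)v$ then the equations become
$$
\ddot s=s\dot\phi^2-\sin\phi\, ,\qquad \ddot\phi=v-\frac{2s\dot s\dot\phi}{1+s^2}\, .
$$
The linearization $\ddot s=-\phi$, $\ddot\phi=v$ is controllable, so Theorem \ref{main} applies. Let us compute the first terms of the control. Take a Bruno vector $\omega$, put $\lambda_j=\omega_j^2$, and define $x_1,x_2$ by $s=x_1+x_2$ and $\phi=\lambda_1x_1+\lambda_2x_2$. There are no quadratic terms, so the step of level $1$ is trivial and
$$
v=\lambda_1\lambda_2s-(\lambda_1+\lambda_2)\phi+v_3(x)+O(|x|^5)
$$
with $v_3$ cubic. Up to terms of degree five we have
$$
(\lambda_1-\lambda_2)(\ddot x_1+\lambda_1x_1)=v_3-2s\dot s\dot\phi-\lambda_2\Big(s\dot\phi^2+\frac{\phi^3}6\Big)\, ,
$$
together with the equation obtained by exchanging the indices. By (\ref{nu}), the step of level $2$ requires the product of $x_1$ and the right-hand side to have zero average, and likewise for $x_2$. Using $\av{\dot x_j^2}=\lambda_j\av{x_j^2}$ and $\av{x_j^2\dot x_j^2}=\frac13\lambda_j\av{x_j^4}$ we obtain
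$$
v_3=\sum_{(i,j)=(1,2),(2,1)}\Big[\Big(\frac23\lambda_i^2+\frac12\lambda_i^3\lambda_j\Big)x_i^3+\Big(2\lambda_j^2+\lambda_j^4+\frac12\lambda_i\lambda_j^3\Big)x_ix_j^2\Big]\, .
$$

\section{Conclusions and future directions}

We have shown that velocity measurements are not needed for the Lyapunov stabilization of a linearly controllable analytic mechanical system. If the third Helmholtz condition is dropped, then a position feedback can produce a Hamiltonian closed loop with positive-definite energy, with no restriction on symmetry, curvature or degree of underactuation. For analytic reversible systems we have also identified the linearizations that guarantee this kind of stabilization.

The results are local. In contrast with the closed formulas of \cite{FB}, our controls are given by convergent series, and we have not estimated the region on which they are valid. Analyticity is used throughout Section \ref{sec:general}, and we do not know whether every linearly controllable $C^\infty$ mechanical system can be stabilized by a smooth position feedback. It would also be interesting to find the analogue of Theorem \ref{sharp} within the class (\ref{EL}), and to allow gyroscopic forces, which break the reversibility that we have used.

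\appendix

\section{Estimates for one step of the iteration}\label{appendix}

In this appendix we prove Proposition \ref{step}. We need the following properties of the norms $\|\cdot\|_\rho$, in which the inner maps vanish at the origin.
\begin{enumerate}[label=(N\arabic*)]
\item The norms are submultiplicative, do not increase when terms are deleted, and are lower semicontinuous under convergence of coefficients.
\item If $\|\Psi\|_\rho\leq\rho'$ then $\|\varphi\circ\Psi\|_\rho\leq\|\varphi\|_{\rho'}$.
\item $\|\varphi\|_{\lambda\rho}\leq\lambda^d\|\varphi\|_\rho$ holds if $\lambda\leq1$ and $\varphi=O(|\zeta|^d)$, and also if $\lambda\geq1$ and $\deg\varphi\leq d$.
\item $\|\partial_v\varphi\|_\rho\leq\delta^{-1}\|\varphi\|_{\rho+\delta}$ for each variable $v$. If $\|\psi\|_\rho\leq\delta$ then
$$
\|\varphi\circ(\id+\psi)-\varphi\|_\rho\leq\delta^{-1}\|\psi\|_\rho\|\varphi\|_{\rho+\delta}\, .
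$$
\end{enumerate}
The first three follow directly from the definition. The last one follows from the convexity of $t\mapsto\hat\varphi(\zeta+t\zeta')$ on $t\geq0$ for $\zeta,\zeta'\geq0$, taking for $\zeta'$ a coordinate vector or $\hat\psi(\zeta)$.

\smallskip
\underline{Position maps preserve balls}. All the monomials of $\xi-x$ have degree at least two in $y$. For $\zeta\geq0$ with $|\zeta|\leq\rho\leq r$ we thus have $|\hat\xi(\zeta)|\leq|x|+C\eta_0|y|^2$. Since $\rho\leq1$, we also have $|x|\leq(\rho^2-|y|^2)^{1/2}\leq\rho-\frac12|y|^2$. If $\eta_0$ is small it follows that
\begin{equation}\label{ball}
\|\xi\|_\rho\leq\rho\qquad\mbox{for all }\rho\leq r\, .
\end{equation}

\smallskip
\underline{The correction $p$}. Let $\tilde E$ be the Taylor polynomial of $E$ of degree $2N$. By (N4) with $\delta=r/N$ and (N3) we have $\|\partial_v\tilde E\|_r\leq CN$. Now (\ref{leib}), (\ref{div}) and Proposition \ref{key} give
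$$
|p|_r\leq C_0|\nu(\tilde E)|_r\leq CN\, .
$$
On each great circle of the sphere $|\zeta|=r$, a monomial $x^{2\beta}$ of $p$ is a trigonometric polynomial of degree less than $2N$. By Bernstein's inequality its derivative is bounded by $2N$ times its maximum. The monomial is therefore at least half of its maximum on a spherical cap of angular radius $1/(4N)$, and so $\max_{S_r}x^{2\beta}\leq CN^{2n-1}\int_{S_r}x^{2\beta}$. Using also (\ref{ball}) and (N2) we get
$$
\|p\|_r\leq CN^{2n-1}|p|_r\leq CN^{2n}\, ,\qquad \|E'\|_r\leq1+C\|p\|_r\leq CN^{2n}\, .
$$

\smallskip
\underline{The transformation $\psi$}. Consider the ball of radius $r$ in $\mathbb C^{2n}$. In any unitary coordinates, each term of a polynomial is a Fourier coefficient with respect to rotations of the coordinates, so it is bounded on the ball by the supremum of the polynomial. A polynomial vector field of degree $2N$ has at most $CN^{2n}$ terms, and the supremum of $|E''|$ on the ball is at most $\|E'\|_r$. Solving (\ref{cohom}) in the unitary coordinates $(x_j\pm\ii y_j)/\sqrt2$, we find $\sup|\psi|\leq CN^{2n}\Delta(4N)\|E'\|_r$. Expanding again in $(x,y)$ gives
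$$
\|\psi\|_r\leq CN^{2n}\sup|\psi|\leq CN^{6n}\Delta(4N)\, .
$$

For large $N_0$ the norms $\|p\|_r$, $\|E'\|_r$ and $\|\psi\|_r$ are thus at most $N^{6n+1}\Delta(4N)$. All three series are $O(|\zeta|^N)$. Put $\varepsilon=N^{-6}$ and $\rho_j=\vartheta_Nr-j/N$, so that $\rho_3=r_+$. By (N3) and the definition of $\vartheta_N$,
\begin{equation}\label{small}
\|p\|_{\rho_0}\leq\varepsilon\, ,\qquad \|E'\|_{\rho_0}\leq\varepsilon\, ,\qquad \|\psi\|_{\rho_0}\leq\varepsilon\, .
\end{equation}
In particular $\|\Psi\|_{\rho_{j+1}}\leq\rho_j$ for $j=0,1,2$. This proves the bounds for $p$ and $\Psi$ in Proposition \ref{step}.

\smallskip
\underline{The inverse of $\gamma$}. Write $\gamma^{-1}=\id+\chi$, so that $\chi(x)=-\psi^x(x+\chi(x),0)$. Since $\psi=O(|\zeta|^2)$, the iteration of this equation starting from $0$ converges coefficient by coefficient. As $\rho_1+\varepsilon\leq\rho_0$, (N2) and (\ref{small}) show that every iterate has norm at most $\varepsilon$ at radius $\rho_1$. Hence $\|\chi\|_{\rho_1}\leq\varepsilon$, which gives the bound for $\gamma^{-1}$.

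\smallskip
\underline{The new problem}. By (N4) and the Neumann series we have $\|(\mathrm{Id}+D\psi)^{-1}-\mathrm{Id}\|_{\rho_1}\leq CN\varepsilon$ for large $N_0$. From (\ref{new}), (\ref{Eplus}), (N2) and (N4) we then get
$$
\|E^+\|_{\rho_1}\leq C\varepsilon\, ,\qquad \|Z_k^+-Z_k\|_{\rho_1}\leq CN\varepsilon\, .
$$
By (\ref{ball}) we have $\|\xi\circ\Psi\|_{\rho_2}\leq\|\xi\|_{\rho_1}\leq\rho_1$, and therefore
$$
\|\xi^+-\xi\|_{\rho_2}\leq\|\xi\circ\Psi-\xi\|_{\rho_2}+\|\chi\circ\xi\circ\Psi\|_{\rho_2}\leq CN\varepsilon\, .
$$
Finally, up to three applications of (N4) with $\delta=1/(3N)$ give
$$
\eta_{r_+}(\xi^+,Z^+)\leq\eta_r(\xi,Z)+CN^4\varepsilon\leq\eta_0-\frac1N+\frac C{N^2}\, .
$$
If $N_0$ is large then the right-hand side is at most $\eta_0-1/(2N)$, and $\|E^+\|_{r_+}\leq1$. This completes the proof of Proposition \ref{step}. \qed

\end{document}
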